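# Triangle Inequalities for the Generalized Intersection over Union Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Intersection over Union distance ($d_G$) is a standard loss and evaluation criterion in object detection. It has been described as a metric since 2019, although its triangle inequality was supported only by numerical tests. This paper settles the question. We prove that $d_G$ is a metric on axis-parallel boxes and on ellipsoids, in every dimension. On convex bodies in $\mathbb R^n$, $n\ge2$, the claim is false, and we determine the exact correction: $d_G^{\,r}$ is a metric if and only if $0<r\le1/n$. In the plane, the triangle inequality also holds up to the factor $3/2$, which is optimal. The main geometric tool is a new bound for the volume between the union of two convex bodies and its convex hull.

**Keywords:** Generalized Intersection over Union, Rescaling Distance, Triangle Inequality, Convex Hull.

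## 1 Introduction

Detection and tracking systems are trained and evaluated by comparing predicted regions with annotated ones. The Jaccard distance, one minus the intersection over union, is a metric for this purpose [1], but it gives the same value to all disjoint pairs. Rezatofighi et al. [2] therefore added a term normalized by the smallest shape that encloses both regions. This shape is the convex hull for general convex regions, and it can be a box or an ellipsoid when boxes or ellipsoids are compared. We denote the resulting distance by $d_G$.

In [2], $d_G$ is stated to be a metric, and the supplementary material supports the triangle inequality by testing random triples of convex shapes. Later work relies on the statement. Nguyen et al. [3] build evaluation metrics on it, and Le et al. [4] invoke its one-dimensional case. We know of no earlier proof, even for axis-parallel rectangles, and of no earlier counterexample.

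The closest rigorous results do not decide the question. Kosub [5] and Bădică and Bădică [6] prove triangle inequalities for generalized Jaccard distances, in [6] under hypotheses that include log-submodularity, but these distances consist of a single quotient. Figalli, van Hintum and Tiba [7, Proposition 12.1] bound the convex hull of two nearly equal convex bodies. Their bound implies the triangle inequality for $d_G$ up to an unspecified factor depending on the dimension.

We call the enclosing shape a range, by analogy with the idea of Soria, Valls and Hernández [8] of building linear rescaling into a distance. They divide endpoint differences of fuzzy numbers by the length of a prescribed range, and obtain a bounded metric that is invariant under changes of scale and origin. On intervals, $d_G$ is the same construction, except that the range is the smallest one containing the pair. A triangle thus involves three different ranges. We show that any failure of the triangle inequality is bounded by one quantity that compares these ranges, and we estimate this quantity after rescaling. This proves the claim of [2] for boxes and ellipsoids. It also leads to counterexamples for convex bodies and rotated rectangles, and to sharp substitutes for convex bodies.

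Section 2 fixes the definitions and lists the classical results used. Section 3 contains the statements and their proofs. Section 4 works through a small counterexample, Section 5 applies the results to imprecise annotations, and Section 6 states what remains open.

## 2 Preliminaries

### 2.1 Shapes and Ranges

A *convex body* is a compact convex subset of $\mathbb R^n$ with non-empty interior. We write $|A|$ for its volume and $h_A(u)=\max_{y\in A}u\cdot y$ for its support function.

**Definition 1 (Range Volume).** Let $\mathcal F$ be a family of convex bodies, any two of which lie in a common member. The range volume of $A,B\in\mathcal F$ is
$$R(A,B)=\inf\{|C| : C\in\mathcal F,\ A\cup B\subseteq C\}.$$

If $\mathcal F$ is the family $\mathcal K^n$ of all convex bodies, then $R(A,B)=|\operatorname{conv}(A\cup B)|$.

### 2.2 Distance Function

**Definition 2 (Generalized Intersection over Union Distance [2]).** For $A,B\in\mathcal F$, let $J(A,B)=|A\cap B|/|A\cup B|$ and
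$$d_G(A,B)=\bigl(1-J(A,B)\bigr)+\left(1-\frac{|A\cup B|}{R(A,B)}\right).$$

Both summands lie in $[0,1]$. The function $d_G$ is symmetric and vanishes exactly when $A=B$, so it is a metric if and only if it satisfies the triangle inequality. It is invariant under invertible affine maps that preserve $\mathcal F$. If $X\subseteq A$, then $d_G(A,X)=1-|X|/|A|$.

For two intervals whose smallest common range is $[a,b]$, overlapping or not, the definition gives
$$d_G\bigl([f_1,f_2],[g_1,g_2]\bigr)=\frac{|g_1-f_1|+|g_2-f_2|}{b-a}.$$
This is the two-endpoint form of the rescaled difference used in [8].

### 2.3 Classical Inequalities

**S-lemma [9].** Let $q_0,q_1$ be real quadratic forms, with $q_1$ positive somewhere. If $q_0\ge0$ wherever $q_1\ge0$, then $q_0\ge\sigma q_1$ everywhere for some $\sigma\ge0$.

**Mixed volumes [10].** The mixed volume $V$ is symmetric, monotone and Minkowski linear in each argument, and $V(K,\dots,K)=|K|$. In the plane, $V(K,L)=V(h_K,h_L)$, where $V(g,h)=\frac12\int_0^{2\pi}(gh-g'h')\,d\theta$. For planar convex bodies $E,F,K$ we have [10, Section 7.4]
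$$\bigl(|K|V(E,F)-V(E,K)V(F,K)\bigr)^2\le\bigl(V(E,K)^2-|E||K|\bigr)\bigl(V(F,K)^2-|F||K|\bigr).\tag{1}$$

**Diskant's inequality [11], [10, Section 7.2].** Let $K,L\in\mathcal K^n$ with $n\ge2$ and $|L|=1$, and put $\nu=V(K,\dots,K,L)^{1/(n-1)}$. Then $\nu^n\ge|K|$, and $K$ contains a translate of $\rho L$, where
$$\rho=\nu-(\nu^n-|K|)^{1/n}.\tag{2}$$

## 3 Triangle Inequalities

For a triple $A,X,B\in\mathcal F$, we write $d_1=d_G(A,X)$ and $d_2=d_G(X,B)$ throughout.

### 3.1 Boxes and Ellipsoids

**Proposition 1 (Change of Range).** For all $A,X,B\in\mathcal F$,
$$d_G(A,B)\le d_1+d_2+\max\{0,1-\Theta\},\qquad\text{where}\quad\Theta=\frac{R(A,X)\,R(X,B)}{|X|\,R(A,B)}.$$

*Proof.* Put $u=|A\cup X|$, $v=|B\cup X|$ and $\kappa=|X|\,|A\cup B|/(uv)$. Expanding the product gives
$$uv\ge|X|\bigl(|X|+|A\setminus X|+|B\setminus X|\bigr)\ge|X|\,|A\cup B|,\tag{3}$$
so $\kappa\le1$. Since $|A\cap X|$ and $|B\cap X|$ are at most $|X|$,
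$$|A\cap X|\,v+|B\cap X|\,u\le|X|\bigl(|A\cap X|+|B\setminus X|+|B\cap X|+|A\setminus X|\bigr)=|X|\bigl(|A|+|B|\bigr).$$
Dividing by $uv$ and using $|A|+|B|=|A\cup B|+|A\cap B|$, we obtain
$$J(A,X)+J(X,B)\le\kappa\bigl(1+J(A,B)\bigr)\le\kappa+J(A,B).\tag{4}$$

Let $p=u/R(A,X)$ and $q=v/R(X,B)$, both in $(0,1]$. Then $|A\cup B|/R(A,B)=\kappa pq\,\Theta$, and $2-p-q\ge1-pq\ge\kappa(1-pq)$. By (4),
$$d_1+d_2-d_G(A,B)\ge(2-p-q)-\kappa+\kappa pq\,\Theta\ge\kappa pq\,(\Theta-1).$$
The claim follows because $0<\kappa pq\le1$. ■

The condition $\Theta\ge1$ is a multiplicative triangle inequality for ranges, of the same form as Ruzsa's inequality for difference sets.

**Proposition 2 (Metric).** For every $n\ge1$, $d_G$ is a metric on the family of axis-parallel boxes in $\mathbb R^n$ and on the family of all ellipsoids in $\mathbb R^n$.

*Proof.* We show that whenever $X,E,F\in\mathcal F$ and $X\subseteq E\cap F$, there is $G\in\mathcal F$ with
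$$E\cup F\subseteq G,\qquad |G|\,|X|\le|E|\,|F|.\tag{5}$$
Taking infima over $E\supseteq A\cup X$ and $F\supseteq B\cup X$ then gives $\Theta\ge1$, and Proposition 1 applies.

*Boxes.* Rescale each coordinate so that $X=[0,1]^n$. The $i$-th sides of $E$ and $F$ contain $[0,1]$ and have lengths $\ell_i,m_i\ge1$. Their union is an interval of length at most $\ell_i+m_i-1\le\ell_im_i$. The product of these intervals satisfies (5).

*Ellipsoids.* Rescale affinely so that $X$ is the unit ball. Write $h_E(u)=c\cdot u+\sqrt{u^TPu}$ with $P$ positive definite, so that $|E|/|X|=\sqrt{\det P}$. The inclusion $X\subseteq E$, tested at $\pm u$, gives $\sqrt{u^TPu}\ge\|u\|+|c\cdot u|$. Hence $u^TPu\ge(z+c\cdot u)^2$ whenever $z\in\mathbb R$ and $z^2\le\|u\|^2$. By the S-lemma, there is $\sigma\ge0$ with
$$u^TPu-(z+c\cdot u)^2\ge\sigma\bigl(\|u\|^2-z^2\bigr)\quad\text{for all }u,z.$$
Taking $u=0$ shows that $\sigma\ge1$. With $P=\sigma(I+M)$, the inequality becomes
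$$(\sigma-1)z^2-2(c\cdot u)z+\sigma\,u^TMu-(c\cdot u)^2\ge0.$$
Its value at $z=0$ shows that $M$ is positive semidefinite. Its discriminant in $z$ gives
$$(c\cdot u)^2\le(\sigma-1)\,u^TMu.$$
In the same way, $F$ has a center $c'$ and a matrix $\tau(I+N)$, where $\tau\ge1$, $N$ is positive semidefinite and $(c'\cdot u)^2\le(\tau-1)\,u^TNu$.

Let $G$ be the ellipsoid with center $c+c'$ and matrix $(\sigma+\tau-1)(I+M+N)$. As in the usual outer bounds for sums of ellipsoids [12], the Cauchy–Schwarz inequality gives
$$\sqrt{(\sigma+\tau-1)\,u^T(I+M+N)u}\ \ge\ \sqrt{\sigma\,u^T(I+M)u}+\sqrt{(\tau-1)\,u^TNu}\ \ge\ \sqrt{u^TPu}+|c'\cdot u|.$$
Thus $h_G\ge h_E$, and by symmetry $h_G\ge h_F$. Finally, $\sigma+\tau-1\le\sigma\tau$, and
$$\det(I+M+N)=\det(I+M)\det\bigl(I+N^{1/2}(I+M)^{-1}N^{1/2}\bigr)\le\det(I+M)\det(I+N).$$
This proves (5). ■

### 3.2 The Gap Between Union and Convex Hull

Property (5) fails for general convex bodies. The following quantity controls the loss.

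**Definition 3 (Relative Gap).** For $E,F\in\mathcal K^n$, let $H=\operatorname{conv}(E\cup F)$ and
$$\gamma(E,F)=1-\frac{|E\cup F|}{|H|},\qquad\varepsilon_1=\left(\frac{|E\setminus F|}{|E|}\right)^{1/n},\qquad\varepsilon_2=\left(\frac{|F\setminus E|}{|F|}\right)^{1/n}.$$

The estimate in [7] gives $\gamma\le C_n(\varepsilon_1^n+\varepsilon_2^n)$. We need explicit bounds that vanish as soon as one of $\varepsilon_1,\varepsilon_2$ does.

**Proposition 3 (Planar Gap).** If $n=2$, then $\gamma(E,F)\le\varepsilon_1\varepsilon_2$.

*Proof.* Let $K=E\cap F$, and let $e,f,x$ be the areas of $E,F,K$. If $x=0$, the bound equals $1$, so assume $x>0$. Put $\eta=\varepsilon_1\varepsilon_2$, $e'=V(E,K)\in[x,e]$ and $f'=V(F,K)\in[x,f]$.

Since $h_H=\max\{h_E,h_F\}$, the non-negative Lipschitz functions $h_H-h_E$ and $h_H-h_F$ have product zero. At a point where both are differentiable, one of them has a minimum, so the product of their derivatives is also zero. Therefore $V(h_H-h_E,h_H-h_F)=0$, that is,
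$$|H|=V(E,H)+V(F,H)-V(E,F).$$
Moreover, $h_K\le\min\{h_E,h_F\}$, so $H+K\subseteq E+F$. Monotonicity gives $V(E,H)\le e+V(E,F)-e'$, and similarly for $F$. Hence
$$|H|\le V(E,F)+(e-e')+(f-f').$$
By (1),
$$xV(E,F)\le e'f'+\sqrt{e(e-x)f(f-x)}=e'f'+ef\eta.$$
Combining these bounds, and using $x\le f'$ and $x\le e$, we get
$$x|H|\le ef\eta+e'f'+f'(e-e')+e(f-f')=ef(1+\eta).$$
On the other hand, $x|E\cup F|=ef-(e-x)(f-x)=ef(1-\eta^2)$. Thus $|E\cup F|/|H|\ge1-\eta$. ■

Higher dimensions require an elementary inequality.

**Lemma 1 (Weights).** Let $j,k\ge1$ be integers with $n=j+k\ge3$. For $0<\lambda\le\frac12$, put
$$\alpha=(1-\lambda)^{1-n}-1,\qquad\beta=\lambda^{1-n}-1.\tag{6}$$
If $0\le a<1$ and $(1-\lambda)(1-a)\le b<1$, then
$$\alpha\,\frac{b^j}{1-b^j}+\beta\,\frac{a^k}{1-a^k}\ge1.$$

*Proof.* If $a\ge\lambda$, then $a^k\ge\lambda^{n-1}$ and the second term is at least $1$. So let $a=\lambda u$ with $0\le u<1$. By monotonicity we may take $b=(1-\lambda)(1-a)$. The first term then equals $1-D/(1-b^j)$, where
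$$D=1-(1-a)^j(1-\lambda)^{1-k}.$$
It suffices to prove $D\le\beta a^k(1-b^j)$, and we may assume $D>0$.

Concavity of the logarithm gives $1-a\ge(1-\lambda)^u$. Hence $D\le1-(1-\lambda)^v$ with $v=ju-k+1$. It follows that $v>0$, so $j\ge k$ and therefore $j\ge2$. We claim that
$$D\le\tfrac9{16}\,2^j\lambda u^k.\tag{7}$$
If $k=1$, then $D\le ja\le2^{j-1}\lambda u$, which suffices. If $k\ge2$, we use $-\ln(1-\lambda)\le\frac32\lambda$ and Bernoulli's inequality $v\le(ju/k)^k$ to obtain
$$D\le\tfrac32\lambda v\le\tfrac32\lambda\,(j/k)^ku^k\le\tfrac32\binom jk\lambda u^k.$$
For $2\le k\le j$ we have $\binom jk\le\frac38\,2^j$. Indeed, this holds for $j=k=2$ and for the whole row $j=3$, and the largest binomial coefficient at most doubles from one row to the next. This proves (7).

Finally, $\lambda^{k-1}\le1\le\frac14\lambda^{-j}$ and $1-b^j\ge1-(1-\lambda)^2\ge\frac32\lambda$. Thus
$$\beta a^k(1-b^j)=\lambda u^k\bigl(\lambda^{-j}-\lambda^{k-1}\bigr)(1-b^j)\ge\tfrac98\,\lambda^{1-j}\,\lambda u^k\ge\tfrac9{16}\,2^j\lambda u^k\ge D.\qquad■$$

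**Proposition 4 (Gap in Every Dimension).** For $n\ge2$ and $E,F\in\mathcal K^n$,
$$\gamma(E,F)\le(\varepsilon_1+\varepsilon_2)^n-\varepsilon_1^n-\varepsilon_2^n.\tag{8}$$

*Proof.* Proposition 3 covers $n=2$, so let $n\ge3$. By symmetry, assume $\varepsilon_2\le\varepsilon_1$. If $\varepsilon_2=0$, then $F\subseteq E$ and $\gamma=0$. If $|E\cap F|=0$, the right side of (8) exceeds $1$. We may therefore assume that $s=1-\varepsilon_2$ lies in $(0,1)$.

***Step 1.*** *Rescale $F$ into the intersection.* Normalize $|F|=1$ and apply Diskant's inequality to $K=E\cap F$ and $L=F$. Here $|K|=1-\varepsilon_2^n$ and $\nu\le1$. The right side of (2) is non-increasing in $\nu$, so $\rho\ge s$. Hence some map $y\mapsto y_0+sy$ sends $F$ into $K\subseteq F$. This contraction has a fixed point in $K$. Taking that point as the origin, we have
$$0\in E\cap F,\qquad sF\subseteq E.\tag{9}$$

***Step 2.*** *Reduce to weighted triangles.* Let $\Sigma=\operatorname{conv}\{0,v_1,\dots,v_n\}$ be a non-degenerate simplex with all $v_i\in E\cup F$. We will prove
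$$|\Sigma\setminus(E\cup F)|\le(1-s^{n-1})\,|\Sigma|\tag{10}$$
and, whenever $\varepsilon_2\le\lambda\le\frac12$ and $\alpha,\beta$ are given by (6),
$$|\Sigma\setminus(E\cup F)|\le\alpha\,|\Sigma\cap(E\setminus F)|+\beta\,|\Sigma\cap(F\setminus E)|.\tag{11}$$

Both are trivial if $\Sigma$ lies in $E$ or in $F$. Otherwise, order the vertices so that the first $k$ lie in $E$ and the last $j=n-k$ lie in $F$, with $j,k\ge1$. We decompose $\Sigma$ into weighted sections, in the spirit of localization [13]. Its points have the form $ay+by'$, where
$$y\in\operatorname{conv}\{v_1,\dots,v_k\}\subseteq E,\qquad y'\in\operatorname{conv}\{v_{k+1},\dots,v_n\}\subseteq F,$$
and $(a,b)$ belongs to $T=\{(a,b):a,b\ge0,\ a+b\le1\}$. In these coordinates, volume is a constant times the product of the uniform measures in $y$ and $y'$ with the measure
$$d\mu=a^{k-1}b^{j-1}\,da\,db.$$

Fix $y,y'$. Let $E'$ and $F'$ be the sets of $(a,b)\in T$ for which $ay+by'$ lies in $E$ and in $F$, respectively. By Fubini's theorem, it suffices to prove (10) and (11) for $T,E',F'$ with the measure $\mu$.

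The sets $E',F'$ are compact and convex. Put $p=(1,0)$ and $q=(0,1)$. By (9), $E'$ contains $0$, $p$ and $(0,s)$, while $F'$ contains $0$ and $q$. The triangle $\operatorname{conv}\{0,p,(0,s)\}$ has measure $s^j\mu(T)\ge s^{n-1}\mu(T)$. This proves (10).

***Step 3.*** *Prove (11) on a triangle.* Let $z=(a_0,b_0)$ maximize $a+b$ over $E'\cap F'$. We have $\operatorname{conv}\{0,p,z\}\subseteq E'$ and $\operatorname{conv}\{0,q,z\}\subseteq F'$. If $a_0+b_0=1$, these sets cover $T$ and there is nothing to prove. Otherwise,
$$T\setminus(E'\cup F')\subseteq\Pi:=\operatorname{conv}\{p,q,z\}.$$
By maximality, $z$ is the only point of $E'\cap F'$ on the segments $[z,p]$ and $[z,q]$.

If $b_0<s(1-a_0)$, then $[z,q]\subseteq F'$ would meet $[p,(0,s)]\subseteq E'$ at a point other than $z$. Therefore
$$b_0\ge s(1-a_0)\ge(1-\lambda)(1-a_0).\tag{12}$$

The line through $q$ and $z$ meets $[0,p]$ at $p'=(a_0/(1-b_0),0)$. The segment $[p,z]$ divides $\operatorname{conv}\{p,q,p'\}$ into $\Pi$ and $\Delta=\operatorname{conv}\{p,z,p'\}\subseteq E'$. No interior point $w$ of $\Delta$ lies in $F'$, since otherwise $[w,q]\subseteq F'$ would meet $[p,z]\subseteq E'$ at a point other than $z$. Hence $\mu(E'\setminus F')\ge\mu(\Delta)$.

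The linear map $(a,b)\mapsto(a+a_0b,\ b_0b)$ fixes $p$ and $p'$ and sends $q$ to $z$, so it maps $\Pi\cup\Delta$ onto $\Delta$. Its determinant is $b_0$. The density of $\mu$ at an image point is at least $b_0^{j-1}$ times the density at the original point. Thus $\mu(\Delta)\ge b_0^j\bigl(\mu(\Pi)+\mu(\Delta)\bigr)$. This gives the first of the bounds
$$\mu(E'\setminus F')\ge\frac{b_0^j}{1-b_0^j}\,\mu(\Pi),\qquad\mu(F'\setminus E')\ge\frac{a_0^k}{1-a_0^k}\,\mu(\Pi).$$
The second is trivial if $a_0=0$, and otherwise follows by exchanging the two coordinates. These bounds, (12) and Lemma 1 prove (11).

***Step 4.*** *Add over simplices.* The convex hull of $0$ and finitely many points of $E\cup F$, when full-dimensional, can be dissected into simplices as in Step 2. To do so, triangulate the facets not containing $0$ without new vertices, and join the pieces to $0$. Such polytopes exhaust $H$ in volume, so (10) and (11) hold with $H$ in place of $\Sigma$.

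Let $S=\varepsilon_1+\varepsilon_2$. If $S\le1$, choose $\lambda=\varepsilon_2/S\in[\varepsilon_2,\frac12]$. Since $|H|\ge\max\{|E|,|F|\}$, inequality (11) gives
$$\gamma\le\alpha\varepsilon_1^n+\beta\varepsilon_2^n=S^n-\varepsilon_1^n-\varepsilon_2^n.$$
If $S>1$, then $\varepsilon_1>s$. The function $t\mapsto(t+\varepsilon_2)^{n-1}-t^{n-1}$ is increasing for $t\ge0$, so (10) gives
$$\gamma\le1-s^{n-1}\le S^{n-1}-\varepsilon_1^{n-1}\le S\bigl(S^{n-1}-\varepsilon_1^{n-1}\bigr)+\varepsilon_2\bigl(\varepsilon_1^{n-1}-\varepsilon_2^{n-1}\bigr)=S^n-\varepsilon_1^n-\varepsilon_2^n.\qquad■$$

### 3.3 Convex Bodies and Rotated Rectangles

**Proposition 5 (Optimal Exponent).** Let $n\ge2$ and $r>0$. Then $d_G^{\,r}$ is a metric on $\mathcal K^n$ if and only if $r\le1/n$. In particular, $d_G$ is not a metric on $\mathcal K^n$.

*Proof. Sufficiency.* Given $A,X,B$, put $E=\operatorname{conv}(A\cup X)$ and $F=\operatorname{conv}(B\cup X)$. Inequality (3), applied to $E,X,F$, gives $|E||F|\ge|X|\,|E\cup F|$. Since $R(A,B)\le|H|$, we have $\Theta\ge1-\gamma(E,F)$. By Proposition 1,
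$$d_G(A,B)\le d_1+d_2+\gamma(E,F).\tag{13}$$
Next, $A\cap X\subseteq E\cap F$, and $1-xy\le2-x-y$ for $x,y\in[0,1]$. Therefore
$$\varepsilon_1^n\le1-\frac{|A\cap X|}{|E|}=1-J(A,X)\,\frac{|A\cup X|}{R(A,X)}\le d_1,\qquad\text{and likewise}\quad\varepsilon_2^n\le d_2.\tag{14}$$
The right side of (8) is a polynomial with non-negative coefficients. Hence (8), (13) and (14) yield
$$d_G(A,B)\le\bigl(d_1^{1/n}+d_2^{1/n}\bigr)^n.$$
So $d_G^{1/n}$ is a metric. A power of a metric with exponent in $(0,1]$ is again a metric, which covers all $r\le1/n$.

*Necessity.* By the same fact about powers, it suffices to exclude $1/n<r\le1$. For $\xi\in[0,\infty)^n$, write $a=\xi_1+\dots+\xi_{n-1}$ and $b=\xi_n$. For small $\varepsilon>0$, let
$$A=\{\xi: a+b/(1-\varepsilon)\le1\},\qquad B=\{\xi: 2a+b\le1\},\qquad X=A\cap B.$$
Then $\operatorname{conv}(A\cup B)=\{\xi:a+b\le1\}$. Normalize its volume to $1$, so that $|A|=1-\varepsilon$ and $|B|=2^{1-n}$.

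On $B\setminus A$ we have $(1-\varepsilon)(1-a)<b\le1-2a$, which forces $a<\varepsilon$ and $1-2\varepsilon<b\le1$. Thus $|B\setminus A|=O(\varepsilon^n)$ and $d_2=O(\varepsilon^n)$. However,
$$d_G(A,B)-d_1=1-|A\cup B|+\frac{|X|}{|A|}-\frac{|X|}{|A\cup B|}\ge\varepsilon-O(\varepsilon^n).$$
The derivative of $t^r$ is at least $r2^{r-1}$ on $(0,2]$. So $d_G(A,B)^r-d_1^r$ is at least a positive constant times $\varepsilon$, whereas $d_2^r=O(\varepsilon^{nr})=o(\varepsilon)$. The triangle inequality fails for small $\varepsilon$. ■

**Proposition 6 (Optimal Planar Constant).** For all $A,X,B\in\mathcal K^2$,
$$d_G(A,B)\le d_1+d_2+\sqrt{d_1d_2}\le\tfrac32\,(d_1+d_2),$$
and $3/2$ cannot be replaced by a smaller constant.

*Proof.* The first inequality follows from (13), (14) and Proposition 3. The second is the inequality between the geometric and arithmetic means.

For optimality, let $0<s,t<1$ and
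$$A=\operatorname{conv}\{(0,0),(1,0),(0,s)\},\qquad B=\operatorname{conv}\{(0,0),(t,0),(0,1)\},\qquad X=A\cap B.\tag{15}$$
Relative to $R(A,B)$, the areas of $A$, $B$ and $X$ are $s$, $t$ and $st(2-s-t)/(1-st)$. For $s=t$ this gives
$$d_1=d_2=\frac{1-t}{1+t},\qquad d_G(A,B)=\frac{(1-t)(2+t)}{1+t}.$$
Hence $d_G(A,B)/(d_1+d_2)=(2+t)/2$, which tends to $3/2$ as $t\to1$. ■

**Proposition 7 (Rotated Rectangles).** Let $\mathcal F$ be the family of all rectangles in the plane, so that the range is a smallest enclosing rectangle of any orientation. Then $d_G$ is not a metric on $\mathcal F$.

*Proof.* Take the square $A=\{(x,y):|x|+|y|\le1\}$ and the rectangles
$$X=[-1+\varepsilon,1-\varepsilon]\times[-\varepsilon,\varepsilon],\qquad B=[-2,2]\times[-\varepsilon,\varepsilon].$$
Since $X\subseteq A\cap B$, we have $d_1\to1$ and $d_2\to\frac12$ as $\varepsilon\to0$.

A rectangle enclosing $A\cup B$ contains $(\pm2,0)$ and $(0,\pm1)$. By symmetry, we may assume that one of its sides makes an angle $\theta\in[0,\pi/4]$ with the first axis. Its area is then at least
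$$4\cos\theta\cdot2\max\{2\sin\theta,\cos\theta\}=8\max\{\sin2\theta,\cos^2\theta\}\ge\tfrac{32}5,$$
where the minimum occurs at $\tan\theta=\frac12$. Since $J(A,B)\to0$ and $|A\cup B|\to2$, we obtain $\liminf d_G(A,B)\ge\frac{27}{16}>\frac32$. ■

## 4 Numerical Example

Consider the triangle $A$ with vertices $(0,0),(6,0),(0,3)$ and the triangle $B$ with vertices $(0,0),(3,0),(0,6)$. Their intersection $X$ has vertices $(0,0),(3,0),(2,2),(0,3)$.

***Step 1.*** *Find the areas.* We have $|A|=|B|=9$, $|X|=6$, $|A\cup B|=12$ and $|\operatorname{conv}(A\cup B)|=18$.

***Step 2.*** *Compare the shapes in $\mathcal K^2$.* Here $d_1=d_2=1-\frac69=\frac13$, while
$$d_G(A,B)=2-\frac6{12}-\frac{12}{18}=\frac56>\frac23=d_1+d_2.$$

***Step 3.*** *Compare their bounding boxes.* The boxes of $A$, $B$ and $X$ are $[0,6]\times[0,3]$, $[0,3]\times[0,6]$ and $[0,3]^2$. In the family of axis-parallel boxes, $d_1=d_2=\frac12$. The third distance is $2-\frac9{27}-\frac{27}{36}=\frac{11}{12}\le1$, as Proposition 2 requires.

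## 5 An Application to Evaluation with Imprecise Annotations

A benchmark compares a prediction $A$ with an annotation $X$, because the true region $B$ is unknown. Nguyen et al. [3] ask for a triangle inequality so that closeness to $X$ guarantees closeness to $B$. Suppose that the annotation error satisfies $d_2\le0.01$. **Table 1** lists the guarantees given by Propositions 2, 5 and 6.

**Table 1.** Upper bounds for the true error $d_G(A,B)$, rounded upward

| Observed error $d_1$ | Boxes or ellipsoids | Convex bodies in $\mathbb R^2$ | Convex bodies in $\mathbb R^3$ |
|---|---|---|---|
| 0.01 | 0.020 | 0.030 | 0.080 |
| 0.08 | 0.090 | 0.119 | 0.270 |
| 0.27 | 0.280 | 0.332 | 0.640 |
| 0.64 | 0.650 | 0.730 | 1.250 |

The larger planar allowance reflects a real effect. For the triple (15) with $s=0.93$ and $t=0.5$, the observed error is about $0.467$ and the annotation error is about $0.009$. The true error is about $0.535$, so the difference is more than seven times the annotation error.

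The Hausdorff, Wasserstein and optimal sub-pattern assignment criteria in [3] can use $d_G/2$ as their base distance, which must be a metric. Proposition 2 supplies this hypothesis for axis-parallel boxes, including boxes extended by a confidence coordinate. With convex hulls as ranges, the three criteria violate the triangle inequality, because on one-element sets they reduce to the base distance. By Proposition 5, the base distance $(d_G/2)^{1/n}$ repairs them on $\mathcal K^n$, and no larger exponent does.

## 6 Conclusion

Whether $d_G$ is a metric depends on the family of shapes and on the ranges used to rescale them. For axis-parallel boxes and for ellipsoids, range volumes satisfy a multiplicative triangle inequality, and $d_G$ is a metric in every dimension. For convex bodies in dimension $n\ge2$, the largest exponent that makes it a metric is $1/n$. In the plane, the best constant in the relaxed triangle inequality is $3/2$.

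Two related questions are not answered here. For $n\ge3$, Proposition 5 gives the relaxed triangle inequality with constant $2^{n-1}$, which we do not claim to be optimal. Also, Proposition 7 concerns rotated rectangles enclosed by rectangles. If rotated rectangles are enclosed by their convex hull instead, the upper bounds of Propositions 5 and 6 apply, but we have not decided whether the ordinary triangle inequality holds on that subclass.
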